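# Bounded width constraints in near-linear expected time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rehof and Mogensen showed that meet-closed constraints over a fixed finite semilattice can be solved in linear time. We extend this to every fixed finite constraint problem of bounded width, at the price of randomization and two logarithmic factors. A constraint set of size $m$ is decided, and solved if satisfiable, by a Las Vegas algorithm in expected time $O(m\log^2 m)$ on a word RAM. The best published bound known to us for this class is quadratic. The same total time suffices when constraints arrive one by one and satisfiability must be decided after each arrival. The main new tool is an on-line algorithm for finding contradictions in the implication graph of a 2-CNF formula.

*Keywords:* Constraint satisfiability; Bounded width; Finite semilattices; On-line 2-satisfiability; Randomized algorithms

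## 1. Introduction

Constraint sets produced by program analysis can be so large that a quadratic solver is of little use. Rehof and Mogensen [17, Theorems 4 and 6] therefore looked for a wide class of problems with a linear time solver. Their algorithm D, which generalizes the Horn-clause procedure of Dowling and Gallier [9], solves every fixed meet-closed problem over a finite semilattice in linear time. They also showed that no further relation can be added to the class of all meet-closed relations without causing **NP**-hardness.

This maximality concerns one semilattice at a time, and many problems that are meet-closed for no ordering can still be solved by propagating local information. The problems solvable in that way are the problems of *bounded width* of Feder and Vardi [11], characterized by Barto and Kozik [2] and by Bulatov [5]. They include the meet-closed problems, 2-satisfiability, and all problems closed under a near-unanimity or a 2-semilattice operation. We give an algorithm, called N, with the following properties for any fixed finite problem of bounded width (Theorem 14):

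- It decides a constraint set of size $m$, and finds a solution if there is one, in expected time $O(m\log^2 m)$. The answer is always correct, and the time bound holds for every input.
- If the constraints arrive one by one, it decides satisfiability after each arrival within the same total expected time.

Linear time is known for special cases, such as the problems solved by arc consistency [11, 8] and 2-satisfiability [10, 1]. For the whole class, the best published bound we know comes from Kozik's theorem that singleton arc consistency suffices [13]. That bound is the number of constraints times the number of variables. Brady [4, Section 3.15] weakened the required consistency further, using his theory of stable subalgebras.

The closest earlier work is that of Yoshida [18] on property testing. He decides bounded width problems by iterating three domain reductions: arc consistency, a strong component test on a 2-CNF formula, and a connectivity test on a graph of subsets. The components are recomputed after each reduction, and the number of reductions is at most linear. Our criterion in Section 3 is of the same kind, and we claim no priority for it. We prove it in a form that also lets us extract a solution in linear time.

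The obstacle to a fast solver is that each domain reduction adds clauses to the 2-CNF formula, and these may cause further reductions. Thus 2-satisfiability has to be solved *on-line*, a problem studied in [12]. One can use the deterministic incremental strong component algorithm of Chen et al. [6], but its running time is $m\cdot\exp(O(\log^{167/168}m\,\log\log m))$. Our main contribution is an elementary randomized algorithm that replaces this overhead by $O(\log^2 m)$. It does not maintain strong components. It runs graph searches with random budgets, and its analysis uses the fact that one literal of each variable does not imply its own negation until the variable is contradictory.

Section 2 fixes the framework and states the algebraic result we use. Section 3 proves the satisfiability criterion. Section 4, which can be read independently, treats the on-line problem, with data structures deferred to Appendix A. Section 5 presents algorithm N, and Section 6 concludes.

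## 2. Bounded width problems

A *problem* is a pair $\Gamma=(P,\mathscr S)$, where $P$ is a finite set and $\mathscr S$ is a finite set of non-empty relations on $P$. A *constraint set* $C$ is a finite set of terms $R(\alpha_1,\dots,\alpha_k)$, with $R\in\mathscr S$ and the $\alpha_i$ variables. Constants, which are allowed in [17], correspond to singleton relations in $\mathscr S$. The size $m=|C|$ is the sum of the arities of the terms, and variables are numbered by integers at most $m$. The problem has *bounded width* if, for some fixed $k$, the $k$-consistency procedure rejects every unsatisfiable constraint set.

We use a word RAM with words of $\Theta(\log m)$ bits and a source of random bits. The problem $\Gamma$ is fixed, and hidden constants depend on it.

**Example 1.** Let $P=\{0,1,\top\}$. For every binary boolean relation $Q$, let $\mathscr S$ contain $Q^+=Q\cup\{(\top,\top)\}$ and the ternary relation "$z=\top$ implies $Q^+(x,y)$". Add all singletons.

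Consider the $k$-ary operation that discards its arguments equal to $\top$ and returns the majority of the others. Ties are broken by the first remaining argument, and the result is $\top$ if none remains. For every $k\ge3$ this is a weak near-unanimity operation preserving $\mathscr S$, so the problem has bounded width [16, 2].

A group of variables connected by $Q^+$-constraints either satisfies a 2-CNF formula or is constantly $\top$. If the formula is unsatisfiable, the group is forced to $\top$, and this switches on clauses in other groups. So growing 2-CNF formulas occur even when all of $C$ is given in advance.

Let $\Gamma$ have bounded width. We replace $\Gamma$ by its core and add the singleton relations. Satisfiability of constraint sets is unchanged, a solution over the core is a solution over $\Gamma$, and bounded width is preserved. The polymorphisms, that is, the operations preserving all relations, are now idempotent. They generate a variety omitting the unary and affine types [14]; see also [13, Sections 3 and 4.2]. Brady's existence theorem for *stability concepts*, which builds on Zhuk's strong subalgebras, therefore applies. We use it in the following form.

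**Theorem 1** (Brady [4, Section 3.15]). *There is an algebra on $P$ whose operations are idempotent polymorphisms of $\Gamma$, with the following property. Let $\mathscr V$ be the class of homomorphic images of subalgebras of its finite powers. Each $A\in\mathscr V$ has distinguished non-empty subalgebras $B$, called stable and written $B\prec A$, such that:*

- (S1) *$A\prec A$, and $\prec$ is transitive.*
- (S2) *If $B,B'\prec A$ intersect, then $B\cap B'\prec A$.*
- (S3) *Images and preimages of stable subalgebras under surjective homomorphisms are stable.*
- (S4) *Any three pairwise intersecting stable subalgebras of $A$ have a common element.*
- (S5) *If $|A|>1$, then $A$ has a proper stable subalgebra.*

By (S2) and induction, (S4) holds for any finite family.

A *network* has finitely many *sites* $x$, each carrying an algebra $A_x\in\mathscr V$. It also has *links* $(x,R,y)$, where $x\ne y$ and $R$ is a subalgebra of $A_x\times A_y$. Each link is accompanied by its reverse $(y,R^{-1},x)$.

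We translate $C$ into a network as follows. A term $R(\alpha_1,\dots,\alpha_k)$ gives one site with algebra $R$ and $k$ occurrence sites with algebra $P$. The first is linked to the others by the graphs of the projections. Each occurrence site is also linked by equality to the previous occurrence of the same variable, if any. Solutions of $C$ correspond to choices of one value at each site that satisfy all links. The network has at most $2m$ sites and bounded degree. Its algebras come from a fixed finite list, and we let $d$ bound their sizes.

A *reduction* $D$ is a family of subsets $D_x\subseteq A_x$. It is *arc consistent* if every $D_x$ is non-empty and, for every link, $R\cap(D_x\times D_y)$ projects onto $D_x$ and $D_y$. We write $B\circ X$ for the image of a set $B$ under a relation $X$, and compose relations from left to right. To *revise* a link is to replace $D_y$ by $D_y\cap(D_x\circ R)$.

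A *walk* $w$ is a sequence of consecutive links, and $\bar w$ is its reverse. The composition of the relations $R\cap(D_x\times D_y)$ along $w$ is denoted $[w]_D$. More generally, let $\tau$ be a finite tree whose nodes and edges are mapped compatibly to sites and links. A *realization* of $\tau$ in $D$ gives each node a value in the corresponding $D_x$ so that all edges are satisfied. If $D$ is arc consistent, every realization of a subtree extends to $\tau$. If moreover all $D_x$ are subalgebras, the realizations form an algebra in $\mathscr V$, and its projections to the nodes are surjective homomorphisms.

## 3. Untwisted reductions

Let $D$ be arc consistent. We define two obstructions at a site $x$. In both, $p$ and $q$ are non-empty closed walks at $x$.

- A *sign twist* consists of walks $p,q$ and a map $\phi:D_x\to\{-1,0,1\}$, not identically zero, such that $\phi(a)+\phi(b)\le0$ for all $(a,b)\in[p]_D$ and $\phi(a)+\phi(b)\ge0$ for all $(a,b)\in[q]_D$.
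- A *colour twist* consists of a walk $p$, a map $\chi:D_x\to\{1,\dots,d\}$ and a permutation $\pi$ of $\{1,\dots,d\}$, such that $\pi\chi\ne\chi$ and $\chi(a)=\pi\chi(b)$ for all $(a,b)\in[p]_D$.

A reduction is *untwisted* if it is arc consistent and has no twist of either kind. The singletons of any solution form an untwisted reduction.

### 3.1. Closure properties

Let $W(p,q)$ be the set of walks $p_1q_1\cdots p_kq_k$ with $k\ge1$, $p_i\in\{p,\bar p\}$ and $q_i\in\{q,\bar q\}$.

**Lemma 2.** *Let $D$ be untwisted, and let $p,q$ be non-empty closed walks at $x$. For some $e\in W(p,q)$, the relation $[e]_D$ is an equivalence relation on $D_x$ containing $[p]_D$.*

**Proof.** We omit the subscript $D$. The relations $[w]$ with $w\in W(p,q)$ form a finite semigroup $\Sigma$. Choose an idempotent $E=[e]$ in its minimal ideal. Then $E\Sigma E$ is a group with identity $E$. Let $N$ be its order, and put
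$$\bar E=E^{-1},\qquad X=[e\,p\,\bar e],\qquad Y=[\bar e\,q\,e].$$

Let $X'\in\{X,X^{-1}\}$ and $Y'\in\{Y,Y^{-1}\}$. Then $X'Y'=E[p'\bar e q']E$ for some $p'\in\{p,\bar p\}$ and $q'\in\{q,\bar q\}$. Since $p'\bar e q'\in W(p,q)$, we have $(X'Y')^N=E$. This holds for all four choices, so taking converses also gives $(Y'X')^N=\bar E$.

Order the families $\mathscr L=\{B: B\circ E=B\}$ and $\bar{\mathscr L}=\{B:B\circ\bar E=B\}$ by inclusion. Taking images under $X'$ is an order isomorphism $\mathscr L\to\bar{\mathscr L}$, with inverse given by $Y'(X'Y')^{N-1}$. Similarly, $Y'$ gives an order isomorphism $\bar{\mathscr L}\to\mathscr L$.

The digraph $E$ has no sources or sinks. The minimal non-empty members of $\mathscr L$ are therefore its terminal strong components, and those of $\bar{\mathscr L}$ are its initial strong components. Let $T$ and $I$ be the respective unions. Then $T\circ X'=I$ and $I\circ Y'=T$. For $\phi=1_T-1_I$ and $(a,b)\in X$ we obtain
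$$\phi(a)+\phi(b)=\bigl(1_T(a)-1_I(b)\bigr)+\bigl(1_T(b)-1_I(a)\bigr)\le0 .$$
In the same way, $\phi(a)+\phi(b)\ge0$ on $Y$. As there is no sign twist, $T=I$.

Thus every terminal component is initial. Every element reaches a terminal component, so it lies in one. Since $E$ is transitive and has no sinks, it is an equivalence relation.

Now $\bar E=E$, and taking images under $X$ permutes the classes of $E$. Let $\chi$ number these classes. For a suitable permutation $\pi$ we have $\chi(a)=\pi\chi(b)$ on $X$. As there is no colour twist, $\pi\chi=\chi$, so $X\subseteq E$. Reflexivity of $E$ gives $[p]\subseteq X$. □

**Lemma 3.** *Let $D$ be untwisted, let $f$ be a $k$-ary operation of the algebras, and put $D'_x=f(D_x^k)$. Then $D'$ is untwisted. In particular, an untwisted reduction containing all untwisted reductions consists of subalgebras.*

**Proof.** Arc consistency follows because $f$ preserves the links. For tuples $\mathbf a,\mathbf b$, write $\mathbf a\to_w\mathbf b$ if $(a_j,b_j)\in[w]_D$ for all $j$. This implies $(f(\mathbf a),f(\mathbf b))\in[w]_{D'}$.

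Suppose that $\phi,p,q$ is a sign twist of $D'$. Put $\psi=\phi f$ on $D_x^k$, and take $e$ from Lemma 2 for $D$. The twist inequalities are symmetric, so they also hold for $\bar p$ and $\bar q$. Hence $\mathbf a\to_e\mathbf b$ implies $\psi(\mathbf a)\le\psi(\mathbf b)$. Since $\to_e$ is symmetric and contains $\to_p$, we have $\psi(\mathbf a)=\psi(\mathbf b)$ whenever $\mathbf a\to_p\mathbf b$. Every tuple has a $p$-successor, so $\psi\le0$. Every tuple also has a $q$-successor, so $\psi=0$, a contradiction.

Suppose that $\chi,\pi,p$ is a colour twist of $D'$. Put $\psi=\chi f$, and take $e\in W(p,p)$ from Lemma 2. There is an integer $j$ such that $\mathbf a\to_e\mathbf b$ implies $\psi(\mathbf a)=\pi^j\psi(\mathbf b)$. Reflexivity gives $\pi^j\psi=\psi$, so $\psi$ is constant on the classes of $\to_e$. Thus $\mathbf a\to_p\mathbf b$ implies $\psi(\mathbf b)=\psi(\mathbf a)=\pi\psi(\mathbf b)$. Every tuple has a $p$-predecessor, so $\pi\chi=\chi$, a contradiction. □

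### 3.2. Solutions

Fix an untwisted reduction $D$ consisting of subalgebras. Call a reduction $U$ *stable* if it is arc consistent and $U_x\prec D_x$ for all $x$.

Let $U$ be stable, with some $|U_x|>1$, and write $B+w=B\circ[w]_U$. If $B\prec U_x$ and $w$ leads from $x$ to $y$, then $B+w\prec U_y$ by (S3). Also $U_x+w=U_y$.

Form the digraph on the pairs $(x,B)$ with $B\prec U_x$ and $B\ne U_x$. It has an edge from $(x,B)$ to $(y,B+w)$ for each link $w$ from $x$ to $y$ with $B+w\ne U_y$. By (S5) the digraph is non-empty. Choose a terminal strong component $\mathscr K$, and let $\mathscr K_x=\{B:(x,B)\in\mathscr K\}$. For $B\in\mathscr K_x$ and any walk $w$ from $x$ to $y$, the set $B+w$ either equals $U_y$ or belongs to $\mathscr K_y$.

The next proof combines the synchronizing words of symbolic dynamics [15] with an application of (S4) in the manner of [4].

**Lemma 4.** *For every site $x$, any two members of $\mathscr K_x$ intersect.*

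**Proof.** Suppose that $B_1,B_2\in\mathscr K_y$ are disjoint. Given any $(x,B)\in\mathscr K$, choose a walk $w$ to $y$ with $B+w=B_1$. Then $B_2+\bar w$ is disjoint from $B$, so it belongs to $\mathscr K_x$. Thus every member of $\mathscr K$ has a disjoint *partner* in $\mathscr K$ at the same site.

*Synchronization.* For a walk $w$ from $x$ to $y$, let
$$I(w)=\{B+w:B\in\mathscr K_x\}\cap\mathscr K_y ,$$
and call $w$ *live* if $I(w)\ne\emptyset$. The members of $I(uv)$ are the proper subsets among the sets $B+v$ with $B\in I(u)$. In particular, $I(uv)\subseteq I(v)$. The reverse of a live walk is live: if $B'$ is a partner of $B+w$, then $B'+\bar w$ misses $B$ and is therefore proper.

Since $|\mathscr K|\ge2$, there are non-empty live walks. Choose one, $\mu$, with $|I(\mu)|$ minimal, and say that it leads from $z$ to $x$. If $u\mu$ is live, then $I(u\mu)=I(\mu)$. Hence
$$u\mu\text{ and }\mu v\text{ live}\quad\Longrightarrow\quad u\mu v\text{ live}.\tag{1}$$
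By reversal, (1) also holds with $\bar\mu$ in place of $\mu$.

Choose $B_0\in\mathscr K_z$ with $B=B_0+\mu\in I(\mu)$. Let $B'$ be a partner of $B$, and let $p$ be a closed walk at $x$ with $B+p=B'$. The set $B'+\bar\mu$ misses $B_0$, so $\mu p\bar\mu$ is live. Choose a closed walk $\rho$ at $z$ taking $B'+\bar\mu$ to $B_0$. Then $q=\bar\mu\rho\mu$ is live. The reverses $\mu\bar p\bar\mu$ and $\bar q=\bar\mu\bar\rho\mu$ are live too.

Applying (1) alternately to $\bar\mu$ and $\mu$ shows that $\mu w$ is live for every $w\in W(p,q)$. Such a walk ends in $\mu$, so $I(\mu w)=I(\mu)$. Therefore $w$ permutes the finite set $I(\mu)$.

Take $e$ from Lemma 2, and let $\theta=[e]_D$. Replacing $e$ by a positive power does not change $\theta$, so we may assume that $B+e=B$.

*Intersection.* By (S2) and (S3), the realizations of $e$ in $U$ form a stable subalgebra of its realizations in $D$. Projecting to the two ends gives $[e]_U\prec\theta$. Consider the algebra $\{(a,b,c): a\,\theta\,b\,\theta\,c\}$. By (S1) and (S3), each of the four conditions
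$$a\in B,\qquad (a,b)\in[e]_U,\qquad (b,c)\in[e]_U,\qquad c\in B'$$
defines a stable subalgebra of it.

Any two of the conditions can hold together. For the first and the last, take $(a,c)\in[p]_U\subseteq\theta$ with $a\in B$, and put $b=a$. For every other pair, use that each element of $U_x$ has a successor and a predecessor under $[e]_U$, and set any unconstrained coordinate equal to $b$.

By (S4), all four conditions can hold together. So $B+ee$ meets $B'$. But $B+ee=B$, a contradiction. □

**Theorem 5** (Solvability). *Let $D$ be an untwisted reduction consisting of subalgebras. For every stable reduction $U$, in particular for $U=D$, there is a solution $s$ with $\{s(x)\}\prec U_x$ for all $x$.*

**Proof.** An arc consistent family of singletons is a solution. By (S1) and induction, it suffices to find, when some $|U_x|>1$, an arc consistent $V\ne U$ with $V_x\prec U_x$ for all $x$.

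Let $V^0_x$ be the intersection of $U_x$ with all members of $\mathscr K_x$. Starting from $V^0$, revise links until nothing changes, and call the result $V$. By induction on the revisions, each $V_x$ is the set of root values of the realizations in $V^0$ of some finite tree $\tau$.

Consider the algebra of realizations of $\tau$ in $U$. For a node with site $y$ and a set $B\in\mathscr K_y$, the realizations whose value at that node lies in $B$ form a stable subalgebra. Any two of these subalgebras intersect. Indeed, let their sets be $B$ and $B'$, and let $w$ be the walk between their nodes. Then $B+w$ is either the whole domain or a member of $\mathscr K$, so it meets $B'$ by Lemma 4. The resulting realization of $w$ extends to $\tau$.

By (S4) and (S2), the realizations in $V^0$ form a non-empty stable subalgebra. Hence $V_x\prec U_x$ by (S3). So $V$ is arc consistent, and $V\subseteq V^0\ne U$. □

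To find a solution we use the interleaved trials of Even, Itai and Shamir [10].

**Proposition 6.** *Given $D$ as in Theorem 5 for the network of $C$, a solution can be found deterministically in time $O(m)$.*

**Proof.** Maintain a stable reduction $U$, initially $D$, and visit the sites in turn. At a site $x$ with $|U_x|>1$, start one trial for each $a$ with $\{a\}\prec U_x$. These values are read from a fixed finite table. A trial restricts $x$ to $\{a\}$ and revises links from a worklist. It fails if a domain becomes empty, and succeeds if it reaches arc consistency.

By Theorem 5 some trial succeeds. By (S1)–(S3), every successful trial produces a stable reduction. Run the trials in lockstep, each on its own copy of $U$ with a log of changes, and adopt the first that succeeds. Use the logs to bring all $d$ copies up to date.

The network has bounded degree, so the adopted trial takes constant time per value it deletes. The other trials multiply this cost by a constant. Only $O(m)$ values can be deleted permanently. □

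## 4. On-line contradictions

A *skew graph* has $n$ vertices, partitioned into pairs $\{v,\neg v\}$. It starts without edges. In round $t=1,\dots,T$, a new edge $u_t\to v_t$ is inserted together with $\neg v_t\to\neg u_t$, giving the graph $G_t$. We assume that out-degrees stay below a fixed constant, so $T=O(n)$.

A vertex $v$ is *contradictory* if $v$ and $\neg v$ are reachable from each other. Its strong component is then closed under $\neg$.

Our task is to *report* $u_t$ in round $t$ exactly when $u_t$ is contradictory in $G_t$ and $u_t\notin Z^t$. Here $Z^t$ is the set of vertices reachable in $G_t$ from vertices reported before round $t$. The reports are thus determined by the insertions.

**Lemma 7.** *If $w\notin Z^t$ is contradictory in $G_t$, then $w$ was not contradictory in $G_{t-1}$, and $u_t$ lies in the strong component of $w$ and is reported. Hence, after each round, every contradictory vertex is reachable from a reported vertex.*

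**Proof.** By induction on $t$, every vertex contradictory in $G_{t-1}$ lies in $Z^t$. So a closed walk through $w$ and $\neg w$ must use a new edge. The component of $w$ then contains $u_t$ or $\neg u_t$, and hence both. Since $w\notin Z^t$, also $u_t\notin Z^t$. □

### 4.1. Budgeted searches

Put $\lambda=1+\ln n$ and $L=1+\lceil4\lambda^2\rceil$. For each *level* $i\le L$ and each vertex $r$ there is a *search* $(i,r)$, with a *budget* $b_i(r)$.

At level $L$ every budget is $n$. At the other levels the budgets are independent copies of $\min(n,2^{g+3})$, where $g$ is a non-negative integer with $\Pr[g\ge j]=2^{-j}$. Thus, for $i<L$ and integers $1\le c\le n$,
$$\Pr[b_i(r)\ge c]\ge\min(1,4/c),\qquad \mathbb E\,b_i(r)=O(\log n).\tag{2}$$
The use of a few random vertices to cover large reachable sets is related to Cohen's random ranks [7].

We define the set $F_i^t$ of vertices *free* at level $i$ in round $t$, and the set $H_i^t(r)$ of vertices *held* by a search. First,
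$$F_1^t=\{v: v,\neg v\notin Z^t\},\qquad H_i^0(r)=\emptyset .$$
Given $F_i^t$, let $H_i^t(r)$ be the least superset $H$ of $H_i^{t-1}(r)$ such that

- if $r\in F_i^t$, then $r\in H$;
- if $u\in H$, $u\to w$ is an edge of $G_t$, and $w\in F_i^t$, then $w\in H$.

This set does not depend on the budgets of level $i$. The algorithm will compute it only for as long as it is needed.

The search $(i,r)$ is *solvent* in round $t$ if $|H_i^t(r)|\le b_i(r)$. It is *alive* if it is solvent and holds no pair $\{v,\neg v\}$. Neither property can be regained once lost.

Level $i$ *raises an alarm* in round $t$ if some search $(i,r)$ satisfies all of the following: it was alive in round $t-1$; it is solvent in round $t$; $r\in F_1^t$; and $r,\neg r$ are reachable from each other inside $H_i^t(r)$.

If level $i$ raises an alarm, put $F_{i+1}^t=\emptyset$. Otherwise, obtain $F_{i+1}^t$ from $F_i^t$ by removing $v$ and $\neg v$ for every $v$ held by an alive search of level $i$.

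Every vertex of $H_i^t(r)$ is reachable from $r$ in $G_t$. Since $F_{i+1}^t\subseteq F_i^t$, induction on $t$ also gives
$$H_{i+1}^t(r)\subseteq H_i^t(r).\tag{3}$$

**Lemma 8.** *Let $K$ be the strong component of a contradictory vertex of $G_t$ outside $Z^t$. If no level smaller than $i$ raises an alarm in round $t$, then $K\subseteq F_i^t$.*

**Proof.** The set $K$ avoids $Z^t$ and is closed under $\neg$, so $K\subseteq F_1^t$. If $K\subseteq F_j^t$, then a search of level $j$ that holds one vertex of $K$ holds all of $K$, and is not alive. So $K\subseteq F_{j+1}^t$ unless level $j$ raises an alarm. □

Say that $r$ *fails* in the first round in which it reaches $\neg r$, or at time $\infty$ if there is no such round. From each pair $\{r,\neg r\}$ choose one vertex that fails no earlier than the other, and call it *safe*. A safe vertex becomes contradictory in the round in which it fails. The set $S$ of safe vertices depends only on the insertion sequence, and is used only in the analysis.

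**Lemma 9.** *If $r$ is safe and $(i,r)$ is solvent in round $t$, then $H_i^t(r)\cap F_{i+1}^t=\emptyset$.*

**Proof.** Suppose that $w$ lies in both sets. Then no level up to $i$ raises an alarm, and $(i,r)$ is not alive. Being solvent, it holds some pair $\{v,\neg v\}$. By skew symmetry $r$ reaches $\neg r$. Since $r$ is safe, it is contradictory in $G_t$.

As $r$ reaches $w\notin Z^t$, we have $r\notin Z^t$. By Lemma 7, $r$ was not contradictory in $G_{t-1}$, so it had not failed. Hence $(i,r)$ was alive in round $t-1$. By Lemma 8 the component of $r$ lies in $F_i^t$, and therefore in $H_i^t(r)$. So level $i$ raises an alarm, a contradiction. □

### 4.2. Complexity

Let $V_i=\bigcup_tF_i^t$ be the set of vertices that are ever free at level $i$.

**Lemma 10.** *For every fixed insertion sequence, $\sum_{i<L}\mathbb E|V_i|\le2n\lambda$ and $\mathbb E|V_L|\le1$.*

**Proof.** Put $c_i(r)=|H_i^T(r)|$. Then $c_i(r)\ge1$ exactly when $r\in V_i$, and $H_i^T(r)\subseteq V_i$. The set $V_i$ is closed under $\neg$, so $|S\cap V_i|=|V_i|/2$.

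Fix $i<L$ and condition on the budgets of all smaller levels. This fixes $F_i^t$ and $H_i^t(r)$ for all $t$ and $r$. Call $r$ *rich* if $b_i(r)\ge c_i(r)$. These events are independent, and the search $(i,r)$ of a rich vertex is solvent in every round.

Fix $w\in V_i$. List the safe vertices $r_1,\dots,r_k$ whose searches at level $i$ eventually hold $w$, ordered by the round in which they first do so. Let $\beta_j$ be the probability that $r_j$ is rich.

Suppose that $w$ enters the set held by $(i+1,r_j)$ in round $t$. Then $w\in F_{i+1}^t$. By (3) and the ordering, $w\in H_i^t(r_l)$ for all $l\le j$. By Lemma 9, none of $r_1,\dots,r_j$ is rich. Therefore
$$\sum_{j}\frac{\Pr[w\in H_{i+1}^T(r_j)]}{c_i(r_j)}
\le\sum_j\frac1{c_i(r_j)}\prod_{l\le j}(1-\beta_l)
\le\frac14\sum_j\beta_j\prod_{l<j}(1-\beta_l)\le\frac14 .$$
In the middle inequality, a term on the left vanishes if $\beta_j=1$, and otherwise $1/c_i(r_j)\le\beta_j/4$ by (2). Summing over $w\in V_i$ gives
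$$\mathbb E\sum_{r\in S\cap V_i}\frac{c_{i+1}(r)}{c_i(r)}\le\frac{|V_i|}4 .\tag{4}$$

Define
$$\Phi_i=\sum_{r\in S\cap V_i}\bigl(1+\ln c_i(r)\bigr),\qquad\text{so that}\qquad \frac{|V_i|}2\le\Phi_i\le\frac{\lambda|V_i|}2 .$$
Each $r\in S\cap V_i$ contributes at least $1-c_{i+1}(r)/c_i(r)$ to $\Phi_i-\Phi_{i+1}$. This is clear if $c_{i+1}(r)=0$, and otherwise follows from $\ln(1/z)\ge1-z$. Using (4) and removing the conditioning, we get
$$\mathbb E\Phi_i-\mathbb E\Phi_{i+1}\ge\frac{\mathbb E|V_i|}4\ge\frac{\mathbb E\Phi_i}{2\lambda}.$$

Summing the first inequality over $i$ gives $\sum_{i<L}\mathbb E|V_i|\le4\Phi_1\le2n\lambda$. The second gives
$$\mathbb E|V_L|\le2\,\mathbb E\Phi_L\le n\lambda\Bigl(1-\frac1{2\lambda}\Bigr)^{L-1}\le n\lambda e^{-2\lambda}\le1 .\qquad\square$$

**Theorem 11** (On-line detection). *For skew graphs of bounded degree on $n$ vertices, the reports can be computed on-line, without error, in total expected time $O(n\log^2n)$. The insertions may depend on earlier reports, but not otherwise on the random bits.*

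**Proof.** The algorithm reports $u_t$ exactly when some level raises an alarm in round $t$.

*Correctness.* An alarm exhibits a contradictory vertex outside $Z^t$, so a report is due by Lemma 7. Conversely, suppose that a report is due and no alarm is raised. By Lemma 8 the component of $u_t$ lies in $F_{L+1}^t$. It contains a safe vertex $r$. The search $(L,r)$ is solvent and holds $r$, contrary to Lemma 9.

The reports are therefore the same for all random choices, and we may regard the insertion sequence as fixed.

*Time.* A search is computed until it exceeds its budget, or until the end of the round in which it first holds a pair $\{v,\neg v\}$. It thus acquires at most $b_i(r)+1$ vertices, and none if $r\notin V_i$. The budgets of level $i$ are independent of $V_i$. By (2) and Lemma 10, the expected number of acquisitions is at most
$$O(\log n)\sum_{i<L}\mathbb E|V_i|+n\,\mathbb E|V_L|=O(n\log^2n).$$
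Appendix A implements the searches in expected time $O(nL)$, plus expected constant time per acquisition. □

## 5. The solver

A reduction $D$ determines two graphs.

The *sign graph* has vertices $(x,\phi)$, where $\phi:A_x\cup\{*\}\to\{-1,0,1\}$ and $\phi(*)\ne0$. We put $\neg(x,\phi)=(x,-\phi)$; the extra point $*$ only ensures that no vertex is its own negation. A link $(x,R,y)$ gives an edge $(x,\phi)\to(y,\psi)$ if $\phi(a)\le\psi(b)$ for all $(a,b)\in R\cap(D_x\times D_y)$. The reverse link then gives $(y,-\psi)\to(x,-\phi)$, so this is a skew graph.

The *colour graph* is undirected, with vertices $(x,\chi)$ for $\chi:A_x\to\{1,\dots,d\}$. A link $(x,R,y)$ joins $(x,\chi)$ to $(y,\chi')$ if $\chi(a)=\chi'(b)$ for all $(a,b)\in R\cap(D_x\times D_y)$.

Both graphs have $O(m)$ vertices and bounded degree. When $D$ shrinks, they only gain edges.

**Lemma 12.** *Let $D$ be arc consistent, and let $w$ be a non-empty walk from $x$ to $y$. The sign graph has a path along $w$ from $(x,\phi)$ to $(y,\psi)$ if and only if $\phi(a)\le\psi(b)$ for all $(a,b)\in[w]_D$. The same holds for the colour graph, with equality in place of $\le$.*

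**Proof.** Necessity follows by composing the conditions on the edges. For sufficiency, define a map at each interior position of $w$. It sends a value $c$ of the current domain to the largest $\phi(a)$ such that $a$ reaches $c$ along the preceding part of $w$. Extend it arbitrarily outside the domain. These maps give the required path.

In the colour graph the same construction works. The value $c$ reaches some $b\in D_y$, so all values $a$ that reach $c$ have the colour of $b$. □

**Algorithm N** starts with $D_x=A_x$, with no edges stored, and with all links in a worklist. While the worklist is non-empty, it removes a link $(x,R,y)$ and does the following.

1. Revise the link.
2. Insert the missing sign edges of the link, with their skew partners, into the structure of Theorem 11. For each reported vertex $(z,\phi)$, delete from $D_z$ the values where $\phi\ne0$.
3. Insert the missing colour edges of the link into a union-find structure. Then, for all $\chi$ and $\pi$ such that $(x,\chi)$ and $(x,\pi\chi)$ are connected, delete from $D_x$ the values where $\pi\chi\ne\chi$.

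Whenever a domain shrinks, all links into and out of its site return to the worklist. If a domain becomes empty, the algorithm fails. When the worklist is empty, it outputs a solution by Proposition 6.

**Theorem 13** (Correctness). *Let $\Gamma$ have bounded width. Algorithm N outputs a solution if $C$ is satisfiable, and fails otherwise.*

**Proof.** We first show that every untwisted reduction $D'$ stays inside $D$. Step 1 preserves this because $D'$ is arc consistent. As long as $D'\subseteq D$, every stored edge is also an edge for $D'$.

If $(z,\phi)$ is reported, it is contradictory in the sign graph of $D'$. By Lemma 12, $\phi$ vanishes on $D'_z$, since otherwise $D'$ would have a sign twist. Similarly, if $(x,\chi)$ and $(x,\pi\chi)$ are connected, then $\pi\chi=\chi$ on $D'_x$. So steps 2 and 3 delete nothing from $D'$. In particular, the algorithm does not fail if $C$ has a solution.

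Now suppose that the worklist becomes empty without failure. Then $D$ is arc consistent, and the stored graphs are the graphs of $D$. We show that $D$ is untwisted.

A sign twist would give, by Lemma 12, a contradictory vertex $(x,\phi)$ with $\phi$ not identically zero on $D_x$. By Lemma 7, both $(x,\phi)$ and $(x,-\phi)$ are reachable from reported vertices. The map of a reported vertex vanishes on its domain. By arc consistency, being non-negative on the domain is preserved along edges. Hence $\phi\ge0$ and $-\phi\ge0$ on $D_x$, a contradiction.

A colour twist would give a component $K$ of the colour graph containing $(x,\chi)$ and $(x,\pi\chi)$, with $\pi\chi\ne\chi$ on $D_x$. The permutation $\pi$ acts as an automorphism of this graph, so it maps $K$ onto itself. Consider the last execution of step 3 that inserted an edge of $K$. This edge has an end $(z,\chi')$ at the first site of the link being processed, and at that time $(z,\chi')$ was connected to $(z,\pi\chi')$. Hence $\pi$ fixes every element of $\chi'(D_z)$. By arc consistency, adjacent vertices have the same set of colours on their domains. So $\chi(D_x)=\chi'(D_z)$, a contradiction.

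Thus $D$ is untwisted and contains all untwisted reductions. By Lemma 3 it consists of subalgebras, so Theorem 5 and Proposition 6 apply. □

**Theorem 14** (Complexity). *Let $\Gamma$ be a fixed finite problem of bounded width.*

1. *On every constraint set of size $m$, algorithm N runs in expected time $O(m\log^2m)$.*
2. *If constraints of total size $m$ arrive one by one, independently of the algorithm's random bits, satisfiability can be decided without error after each arrival in total expected time $O(m\log^2m)$.*

**Proof.** (1) Each domain shrinks at most $d$ times, so each link is processed $O(1)$ times. Each such step takes constant time, apart from a constant number of operations on the two structures. Union-find by relabelling the smaller class takes $O(m\log m)$ time in total.

The only randomness is inside the structure of Theorem 11, and the insertions depend on that structure only through its reports. Its expected total time is therefore $O(m\log^2m)$. Building the network and extracting the solution take time $O(m)$.

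(2) Assume first that $m$ is known, and reserve $O(m)$ vertices in each structure. For each new constraint, add its sites with full domains, put the new links in the worklist, and run the loop. An untwisted reduction of the enlarged network restricts to one of the old network, so it is still contained in $D$. By the proof of Theorem 13, the current set is satisfiable exactly when the loop ends without failure. The time analysis is unchanged.

If $m$ is unknown, restart with a doubled estimate whenever the estimate is exceeded. The costs form a geometric sum. □

Since 2-satisfiability has bounded width, we obtain in particular:

**Corollary 15.** *For every sequence of $m$ 2-clauses, the satisfiability of each prefix can be decided on-line by a Las Vegas algorithm in total expected time $O(m\log^2m)$.*

## 6. Conclusion

Every fixed finite problem of bounded width can be solved in expected time $O(m\log^2m)$, and its satisfiability can be decided on-line within the same bound. The speed of the semilattice solver of [17] thus extends, up to randomization and two logarithmic factors, to all problems solvable by local consistency.

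A further extension would require progress in linear algebra. Every finite problem without bounded width can simulate linear equations over some prime field by gadgets of constant size (see [2] and [3, Theorem 15.62]). A near-linear algorithm for any such problem would decide sparse linear systems over that field in near-linear time, and we know of no way to do this.

On meet-closed problems algorithm D remains preferable: it is deterministic, linear and uniform, while our constants are at least exponential in the sizes of the algebras. We do not know whether algorithm N can be derandomized with polylogarithmic overhead, or whether its logarithmic factors are necessary.

## Appendix A. Algorithm

We implement the searches of Section 4.1 with the following structures.

(1) Each search is *running* or *stopped*, and has a list of the vertices it has acquired. Each vertex has a list of the searches that have acquired it. Membership is tested in a table with universal hashing, whose random bits are independent of the budgets. This takes expected amortized constant time.

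(2) The set $Z$ is maintained by marking vertices and following their outgoing edges, including edges inserted later. This takes time $O(n)$ in total.

(3) A *request* $(i,r,w)$ asks the search $(i,r)$ to acquire $w$. Initially all requests $(i,r,r)$ are filed. For each acquisition of $u$ by $(i,r)$ and each edge $u\to w$, one request $(i,r,w)$ is filed. This happens at the acquisition or at the insertion of the edge, whichever is later.

(4) For each pair $\{w,\neg w\}$ and each level $i$ we keep a list of pending requests and a counter. The counter records the acquisitions of $w$ or $\neg w$ by running searches of level $i$. Stopping a search decrements the counters of its vertices.

(5) The *front* of a pair is the least level at which its list is non-empty or its counter is positive. The pair is *ready* if it avoids $Z$ and the list at its front is non-empty. Ready pairs are kept in doubly linked *buckets*, indexed by front.

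(6) Each front, and the least non-empty bucket, is the minimum of a changing subset of $\{1,\dots,L\}$. Such a subset is stored in a tree of bit vectors with fan-out $\Theta(\log n)$. The depth is constant because $L=O(\log^2n)$. With one shared table of least set bits, of size $O(n)$, updates and minimum queries take constant time.

```
insert the two edges; file their requests; extend Z
while some bucket is non-empty do
    i := the least non-empty bucket
    while bucket i is non-empty do
        remove a request (i,r,w) from a pair in bucket i
        if (i,r) is running and has not acquired w then
            acquire w and file the new requests
            if the budget is exceeded then stop (i,r)
            else if (i,r) has acquired ¬w then flag (i,r)
    for each flagged search (i,r) that is still running do
        test the alarm condition; stop (i,r)
    if a test succeeded then
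        report u_t; add the vertices reachable from u_t to Z
        end the round
```

Fig. 1. Round $t$ of on-line detection.

We check, by induction on rounds and levels, that Fig. 1 follows the definitions. Work at level $i$ changes only lists and counters of level $i$, so it cannot refill a smaller bucket. Suppose that the smaller levels have been finished without an alarm. Their running searches are then exactly their alive searches. A pair with a pending request at level $i$ lies in bucket $i$ exactly when it avoids $Z$ and its counters at all smaller levels vanish, that is, when it lies in $F_i^t$.

Emptying bucket $i$ therefore computes $H_i^t(r)$ for every search that was alive in round $t-1$ and is still solvent, and stops those that become insolvent. Only a flagged search can raise an alarm. After an alarm, requests at larger levels stay pending, in agreement with $F_{i+1}^t=\emptyset$.

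The alarm test consists of two graph searches inside the acquired set. Each search is tested at most once and stopped at most once, at a cost proportional to its acquisitions. Since degrees are bounded, each acquisition creates $O(1)$ requests, and each request is removed at most once. Initialization takes expected time $O(nL)$. This gives the bound used in Theorem 11.
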